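# Why Thompson Sampling Is Incentive-Compatible: A Short Proof via Sample Averages

Claude

*Autonomous unpublished manuscript*

**Abstract.** In *incentivized exploration*, a bandit algorithm recommends arms to agents who comply only when it benefits them. Sellke and Slivkins proved that Thompson Sampling is incentive-compatible once every arm has $C\varepsilon^{-2}\log(1/\delta)$ samples, where $\varepsilon$ and $\delta$ are explicit parameters of the prior and $C$ is an unspecified constant. Their proof rests on a concentration inequality for Bayesian posteriors and on the FKG inequality.

We give a half-page proof of the full theorem, with $C=4$. A sample average has the same expectation whether we condition on an arm being recommended or on that arm being best, so the posterior need not be analyzed at all. The only inequalities we quote are Jensen's inequality and Hoeffding's lemma. We also give a short proof of their bound on the number of rounds needed to collect the initial samples.

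## 1 Introduction

Picture a review site that suggests one restaurant to each visitor and learns from the outcome. The site would like little-known restaurants to be tried, while each visitor just wants a good meal. The site's only advantage is that it has seen the earlier outcomes. This tension is the subject of *incentivized exploration* [4, 5]. The site runs a multi-armed bandit algorithm, which must be *Bayesian incentive-compatible* (BIC): an agent who sees only her recommendation should be willing to follow it.

**Our scope.** The main theorem of Sellke and Slivkins [9] says that Thompson Sampling [10] is BIC after a warm start whose size depends only on the prior. Incentives therefore cost no more than the warm start does. We look for the simplest proof of this theorem.

**Our results: Thompson Sampling.** We prove the theorem as stated in [9]. It covers any number of arms, arbitrary independent priors, any adaptive warm start, and all later rounds. The sample size has the same dependence on the prior, and the constant is explicit (Theorem 3.1).

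**Our results: initial samples.** Sellke and Slivkins also bound the time a BIC algorithm needs to collect the warm start. We recover this bound, with two logarithmic terms removed, using a pared-down version of their algorithm (Theorem 4.3). The main proof does not depend on this part.

**Our techniques.** The proof in [9] compares the gap $\mu_i-\mu_j$ between two mean rewards with its *posterior mean*. It has five ingredients:

1. A resampling lemma transfers the Chernoff bound to posterior samples.
2. The equivalence of tail and moment definitions of sub-Gaussianity transfers it further to posterior means.
3. A tail-integration lemma restricts the resulting error to a rare event.
4. The multivariate FKG inequality bounds the gap from below when arm $i$ is best.
5. A submartingale argument carries incentive-compatibility to later rounds.

Later work shows that the fifth ingredient is avoidable, but keeps posterior concentration. Hu et al. [2] use the first four for combinatorial semi-bandits. Sellke [8] uses posterior concentration and the tail lemma for linear bandits, with convex geometry in place of FKG. The general analysis of Kalvit et al. [3] also relies on concentration of posterior samples.

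We compare the gap with its *sample average* instead. Thompson Sampling satisfies an exact identity for this average, which removes the need for ingredients 1, 2 and 5. The remaining error is a sum of independent bounded terms, so one line of Jensen's inequality replaces ingredient 3. For ingredient 4, we delete arm $j$ from the competition. What is left is the fact that conditioning one random variable to exceed a threshold makes it larger.

**Further discussion.** Exchanging the chosen arm for the best arm inside a function of the history is the device behind the regret analysis of Russo and Van Roy [6]. The resampling lemma of [9] uses the same symmetry, with a sample average as an intermediate point, to obtain tail bounds. We apply it directly to the incentive constraint. Our use of Jensen's inequality is the standard proof of the sub-Gaussian maximal inequality, and is close to the selection-bias bound of Russo and Zou [7]. The inequality in Step 3 below is from [9]; only its proof differs.

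In Section 4, the all-zeros event, the geometric growth of exploration and the use of minimax come from [9], which builds on the hidden exploration of [5]. The union of the all-zeros event with an independent coin flip appears in [8]. We do not revisit the other results of [9], such as the lower bounds and the case of equal prior means.

**Map of the paper.** Section 2 sets up the model. Section 3 proves the main theorem, and Section 4 collects the initial samples.

## 2 Preliminaries

**Problem formulation.** There are $K\ge2$ arms. Their mean rewards $\mu_1,\dots,\mu_K\in[0,1]$ are drawn independently from publicly known priors. The $n$-th pull of arm $k$ yields reward $X_{k,n}\in[0,1]$. Given $\mu=(\mu_1,\dots,\mu_K)$, the variables $X_{k,n}$ are independent, and $X_{k,n}$ has mean $\mu_k$. As usual, we regard the whole array as drawn in advance.

In round $t$, the algorithm recommends an arm $A_t$, using its own randomness and the history $\mathcal F_t$ of earlier arms and rewards. All probabilities are computed assuming that earlier agents complied. The algorithm is *BIC* if, for all rounds $t$ and all arms $i,j$ with $\Pr[A_t=i]>0$,

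$$\mathbb E[\mu_i-\mu_j\mid A_t=i]\ge0.\tag{2.1}$$

**Conventions.** Logarithms are natural, and $x_+=\max(x,0)$. The best arm is $A^*$, with ties resolved in favor of the smallest index.

Following [9], we assume $\Pr[\mu_j<\mathbb E\mu_i]>0$ for all $i\ne j$. By independence, each arm is then strictly best with positive probability. We need this only to make the parameters $\varepsilon,\delta,G$ below positive.

**Thompson Sampling.** This algorithm draws $A_t$ from the posterior distribution of $A^*$. We use only its defining property:

$$\Pr[A_t=i\mid\mathcal F_t]=\Pr[A^*=i\mid\mathcal F_t].\tag{2.2}$$

**Tools.** *Hoeffding's lemma* [1] states that if $Y$ has mean zero and lies in an interval of length $\ell$, then $\mathbb E[e^{sY}]\le e^{s^2\ell^2/8}$ for all real $s$.

Call $H\subseteq\mathbb R$ an *upper ray* if $x\in H$ and $y\ge x$ imply $y\in H$. For any real random variable $X$ and any bounded non-decreasing $f$,

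$$\mathbb E\big[f(X)\,\mathbf 1_{\{X\in H\}}\big]\ge\mathbb E[f(X)]\cdot\Pr[X\in H].\tag{2.3}$$

Indeed, each value of $f$ on $H$ is at least each value off $H$, so the average over $H$ is at least the overall average. (This is the simplest case of Chebyshev's association inequality.)

## 3 Incentive-Compatibility of Thompson Sampling

The size of the warm start depends on two parameters of the prior:

$$\varepsilon=\min_{i\ne j}\mathbb E[(\mu_i-\mu_j)_+],\qquad\delta=\min_i\Pr[A^*=i].$$

The following is the main theorem of [9] (Theorem 4.1 in the August 2021 arXiv version), with the constant made explicit.

**Theorem 3.1.** *Suppose that a BIC algorithm $\mathtt{ALG}$, within a fixed number $T_0$ of rounds, almost surely samples every arm at least*

$$N_{\mathtt{TS}}=4\,\varepsilon^{-2}\log(1/\delta)$$

*times. Then the algorithm that follows $\mathtt{ALG}$ through round $T_0$ and uses Thompson Sampling afterwards is BIC.*

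**Remark 3.2.** With $N$ samples per arm, the proof shows that the left side of (2.1) is at least $\varepsilon-2\sqrt{\log(1/\delta)/N}$ for all $t>T_0$ and $i\ne j$. So $4N_{\mathtt{TS}}$ samples give a margin of $\varepsilon/2$. This conclusion holds even if the warm start is not BIC.

### 3.1 Proof

Rounds $t\le T_0$ are BIC by assumption. Fix $t>T_0$ and arms $i\ne j$. Let $N=\lceil N_{\mathtt{TS}}\rceil$, and put

$$D=\mu_i-\mu_j,\qquad \bar D=\frac1N\sum_{n=1}^N(X_{i,n}-X_{j,n}),\qquad \rho=\sqrt{\frac{\log(1/\delta)}{N}}\in(0,\varepsilon/2].$$

**Step 1: the sample average cannot tell $A_t$ from $A^*$.** The history $\mathcal F_t$ determines $\bar D$ almost surely. Take expectations in (2.2), first as it stands and then after multiplying by $\bar D$. This gives $\Pr[A_t=i]=\Pr[A^*=i]\ge\delta$ and

$$\mathbb E[\bar D\mid A_t=i]=\mathbb E[\bar D\mid A^*=i].\tag{3.1}$$

**Step 2: neither event biases the sample average much.** Given $\mu$, the error $\bar D-D$ is a sum of $2N$ independent mean-zero terms, each in an interval of length $1/N$. For any event $E$ of probability at least $\delta$, Jensen's inequality and Hoeffding's lemma give

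$$e^{s\,\mathbb E[\bar D-D\mid E]}\le\mathbb E\big[e^{s(\bar D-D)}\mid E\big]\le\delta^{-1}\,\mathbb E\big[e^{s(\bar D-D)}\big]\le\delta^{-1}e^{s^2/(4N)}.$$

For $s=\pm2N\rho$, the right side equals $e^{2N\rho^2}$. Hence

$$\big|\mathbb E[\bar D-D\mid E]\big|\le\rho.\tag{3.2}$$

**Step 3: the best arm leads by at least $\varepsilon$ on average.** Let $B$ be the event that arm $i$ is best once arm $j$ is deleted, with the same tie-breaking. Then $\{A^*=i\}\subseteq B$ and $D\,\mathbf 1_{\{A^*=i\}}=D_+\mathbf 1_B$.

Condition on the means of all arms other than $i$ and $j$. The event $B$ then says that $\mu_i$ lies in an upper ray, and it does not involve $\mu_j$. Apply (2.3) with $X=\mu_i$ and $f(x)=\mathbb E[(x-\mu_j)_+]$, and average over the conditioning:

$$\mathbb E\big[D\,\mathbf 1_{\{A^*=i\}}\big]=\mathbb E[D_+\mathbf 1_B]\ge\mathbb E[D_+]\Pr[B]\ge\varepsilon\Pr[A^*=i].\tag{3.3}$$

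**Conclusion.** Applying (3.2), (3.1), (3.2) and (3.3) in turn,

$$\begin{aligned}
\mathbb E[D\mid A_t=i]&\ge\mathbb E[\bar D\mid A_t=i]-\rho\\
&=\mathbb E[\bar D\mid A^*=i]-\rho\\
&\ge\mathbb E[D\mid A^*=i]-2\rho\ \ge\ \varepsilon-2\rho\ \ge\ 0.\qquad\blacksquare
\end{aligned}$$

## 4 Collecting the Warm Start

We now collect $N$ samples of every arm with a BIC algorithm whose duration is fixed in advance. As in [9], the arms are treated one at a time. Arm $j$ is first tried when all earlier arms have performed badly. The event on which it has been tried is then enlarged geometrically, and each enlargement is paid for by recommending $j$ when its samples look good.

We take "look good" to mean that a sample average exceeds a threshold. This avoids the analysis of undominated strategies in [9]. One lemma then covers every enlargement, so their transformed bootstrapping policy and its couplings are also unnecessary.

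**Parameters.** In this section rewards are Bernoulli, as in [9], and the arms are ordered so that $\mathbb E\mu_1\ge\dots\ge\mathbb E\mu_K$. Let $\Delta_{j-1}$ be the set of distributions $q$ on arms $1,\dots,j-1$, and write $\mu_q=\sum_iq_i\mu_i$. Define

$$G=\min_{j\ge2}\ \min_{q\in\Delta_{j-1}}\mathbb E[(\mu_j-\mu_q)_+].$$

For an integer $N_0\ge1$, let $Z_j$ be the event that every arm $i<j$ returns zero on its first $N_0$ pulls. Fix any $N_0$ such that $p:=\Pr[Z_K]>0$ and

$$\mathbb E[\mu_j-\mu_i\mid Z_j]\ge0\quad\text{for all }i<j.\tag{4.1}$$

In the notation of [9], $G=G_{\mathtt{pad}}$, and one may take $N_0=N_{\mathtt{boot}}$ and $p=p_{\mathtt{boot}}$. Finally, fix an integer $N\ge\max(N_0,2/G^2)$.

Realize the rewards as $X_{k,n}=\mathbf 1_{\{U_{k,n}<\mu_k\}}$, where the $U_{k,n}$ are uniform on $[0,1)$ and independent of each other and of $\mu$. Let $\bar\mu_k$ be the average of samples $N+1,\dots,2N$ of arm $k$, and let $\bar\mu_q=\sum_iq_i\bar\mu_i$.

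**Paying for exploration.** Fix an arm $j\ge2$, and draw $V$ uniformly from $[0,1)$, independently of everything else. A *trial event* is an event of the form $S=Z_j\cup\{V<v\}$ with $v\in[0,1]$. Trial events are nested, and their probabilities fill the interval $[\Pr[Z_j],1]$.

**Lemma 4.1.** *For each trial event $S$ there is a random $Q\in\Delta_{j-1}$, independent of everything else, such that*

$$\mathbb E\big[(\mu_j-\mu_i)\,\mathbf 1_{\{\bar\mu_j>\bar\mu_Q\}}\mid S\big]\ge G/2\quad\text{for all }i<j.$$

*Proof.* Fix $q\in\Delta_{j-1}$, and put $D=\mu_j-\mu_q$ and $\bar D=\bar\mu_j-\bar\mu_q$.

Once $V$ and all $U_{k,n}$ are fixed, $S$ takes the form $\{\mu_i\le c_i\text{ for all }i<j\}$. Here $c_i=1$ if $V<v$, and $c_i=\min_{n\le N_0}U_{i,n}$ otherwise. Since $D_+$ is non-increasing in each of these $\mu_i$, we may apply (2.3) to $-\mu_1,\dots,-\mu_{j-1}$ in turn, holding the other means fixed each time. Averaging over $U$ and $V$ gives $\mathbb E[D_+\mid S]\ge\mathbb E[D_+]\ge G$.

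Given $\mu$, the variable $\bar D$ is independent of $S$, because the two involve different samples. It has mean $D$ and variance at most $(1+\sum_iq_i^2)/(4N)\le G^2/4$. Therefore $\mathbb E[\,|\bar D-D|\mid S]\le G/2$. The pointwise inequality $D\,\mathbf 1_{\{\bar D>0\}}\ge D_+-|\bar D-D|$ now yields

$$\mathbb E\big[(\mu_j-\mu_q)\,\mathbf 1_{\{\bar\mu_j>\bar\mu_q\}}\mid S\big]\ge G/2.\tag{4.2}$$

Consider the zero-sum game in which the maximizer picks an event $E=\{\bar\mu_j>\bar\mu_{q'}\}$ with $q'\in\Delta_{j-1}$, the minimizer picks an arm $i<j$, and the payoff is $\mathbb E[(\mu_j-\mu_i)\mathbf 1_E\mid S]$. The game is finite, since the averages take finitely many values. By (4.2), every mixed strategy of the minimizer has a response worth at least $G/2$. By von Neumann's minimax theorem [11], a single mixed strategy of the maximizer is worth at least $G/2$ against every $i$. Draw $Q$ from this strategy. $\blacksquare$

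**The algorithm.** A *phase* consists of $2N$ rounds. To *exploit* is to recommend an arm of largest posterior mean, given the history and the algorithm's random draws.

> Recommend arm 1 for one phase. Then, for $j=2,\dots,K$:
>
> 1. Take trial events $Z_j=S_0\subseteq S_1\subseteq\dots\subseteq S_R$ with $\Pr[S_r]=\min\{1,(1+G/2)^r\Pr[Z_j]\}$, stopping when the probability reaches 1.
> 2. Put $W_0=S_0$. For $r\ge1$, draw $Q_r$ by applying Lemma 4.1 to $S_{r-1}$, and put
> $$W_r=\big(S_{r-1}\cap\{\bar\mu_j>\bar\mu_{Q_r}\}\big)\cup(S_r\setminus S_{r-1}).$$
> 3. Run phases $r=0,\dots,R$. In phase $r$, recommend arm $j$ throughout if $W_r$ holds, and exploit otherwise.

**Lemma 4.2.** *The algorithm is well defined, almost surely samples every arm at least $2N$ times, and is BIC.*

*Proof.* Assume inductively that all arms $i<j$ have $2N$ samples when the algorithm turns to arm $j$. It then knows which trial events hold. Note that $S_r\subseteq W_0\cup\dots\cup W_r$ for every $r$. So on $S_{r-1}$, arm $j$ has been played for a full phase before phase $r$, and $\bar\mu_j$ is known when needed. Since $\Pr[S_R]=1$, arm $j$ also ends with at least $2N$ samples.

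The initial phase is BIC by the ordering of the arms. Consider a round $t$ in phase $r$ for arm $j$. The algorithm knows whether $W_r$ holds and exploits when it does not. Thus $\mathbb E[(\mu_k-\mu_i)\mathbf 1_{\{A_t=k\}}\mathbf 1_{W_r^c}]\ge0$ for all arms $k,i$. It remains to show that $\mathbb E[(\mu_j-\mu_i)\mathbf 1_{W_r}]\ge0$ for each $i\ne j$.

*Case $i<j$.* For $r=0$, this is (4.1). For $r\ge1$, Lemma 4.1 and the bound $\mu_j-\mu_i\ge-1$ give

$$\mathbb E[(\mu_j-\mu_i)\mathbf 1_{W_r}]\ge\tfrac G2\Pr[S_{r-1}]-\Pr[S_r\setminus S_{r-1}]\ge0.$$

*Case $i>j$.* Fix $U$, $V$, $Q_r$ and all means except $\mu_j$. The trial events do not involve $\mu_j$, and $\bar\mu_j$ is non-decreasing in $\mu_j$. So $W_r$ says that $\mu_j$ lies in an upper ray. Using (2.3), the ordering of the arms, and the independence of $W_r$ from $\mu_i$, we get

$$\mathbb E[\mu_j\mathbf 1_{W_r}]\ge\mathbb E[\mu_j]\Pr[W_r]\ge\mathbb E[\mu_i]\Pr[W_r]=\mathbb E[\mu_i\mathbf 1_{W_r}].\qquad\blacksquare$$

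**Counting the rounds.** We have $\Pr[Z_j]\ge p$ and $\log(1+G/2)\ge G/3$. Each arm therefore takes at most $2+3G^{-1}\log(1/p)$ phases, which proves the following.

**Theorem 4.3.** *For every integer $N\ge\max(N_0,2/G^2)$, the algorithm above is BIC and almost surely collects at least $N$ samples of each arm. Its number of rounds is fixed in advance and is at most*

$$2KN\big(2+3G^{-1}\log(1/p)\big).$$

**Remark 4.4.** The guarantee in [9] is $O(KNG^{-1}\log(G^{-1}p^{-1}))$ rounds, for $N\ge\max(N_0,\,CG^{-2}\log G^{-1})$ and a large enough constant $C$. Since $\mathbb E\mu_2\le\mathbb E\mu_1$, we have $G\le\mathbb E[(\mu_2-\mu_1)_+]\le1/2$. Hence our algorithm meets that guarantee for every $C\ge3$. If also $N\ge N_{\mathtt{TS}}$, it can serve as $\mathtt{ALG}$ in Theorem 3.1.

## References

[1] W. Hoeffding. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association* 58, 1963.

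[2] X. Hu, D. D. Ngo, A. Slivkins and Z. S. Wu. Incentivizing combinatorial bandit exploration. *NeurIPS*, 2022. arXiv:2206.00494.

[3] A. Kalvit, A. Slivkins and Y. Gur. Incentivized exploration via filtered posterior sampling. arXiv:2402.13338, 2024.

[4] I. Kremer, Y. Mansour and M. Perry. Implementing the "wisdom of the crowd". *Journal of Political Economy* 122, 2014.

[5] Y. Mansour, A. Slivkins and V. Syrgkanis. Bayesian incentive-compatible bandit exploration. *Operations Research* 68, 2020. arXiv:1502.04147.

[6] D. Russo and B. Van Roy. Learning to optimize via posterior sampling. *Mathematics of Operations Research* 39, 2014.

[7] D. Russo and J. Zou. How much does your data exploration overfit? Controlling bias via information usage. arXiv:1511.05219, 2015.

[8] M. Sellke. Incentivizing exploration with linear contexts and combinatorial actions. *ICML*, 2023. arXiv:2306.01990.

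[9] M. Sellke and A. Slivkins. The price of incentivizing exploration: a characterization via Thompson Sampling and sample complexity. *ACM EC*, 2021. arXiv:2002.00558.

[10] W. R. Thompson. On the likelihood that one unknown probability exceeds another in view of the evidence of two samples. *Biometrika* 25, 1933.

[11] J. von Neumann. Zur Theorie der Gesellschaftsspiele. *Mathematische Annalen* 100, 1928.
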